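\documentclass[10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Q}{Q}
\newcommand{\SNR}{\mathrm{SNR}}

\begin{document}

\title{A Short Proof of Two Rate-Exponent Theorems for Integrated Sensing and Communications With Variable-Length Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Papoutsidakis and Alexandropoulos gave two families of achievable rate-exponent pairs for variable-length coding over a scalar Gaussian channel with a binary sensing state. We prove both of their theorems, with one misprint corrected, by a single short argument. One extra symbol brings every codeword of an ordinary channel code to full energy. Since their definition admits a constant stopping time, this attains the Gaussian capacity and the constant-power detection exponent together. Their two families then follow from the Gaussian maximum-entropy bound and the inequality $\ln(1+x)\le x$. The proof yields deterministic codes and exact exponents, and it extends the second theorem to every real parameter $k>0$.
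\end{abstract}

\section{Introduction}
In Integrated Sensing and Communications (ISAC), one waveform carries a message and probes the environment, and the two tasks may favor different waveforms. For memoryless states, this tension is measured by a capacity-distortion function \cite{KCK,AKWC}. For a state that stays fixed during transmission, it is measured by the pairs of communication rate and detection error exponent that can be attained together \cite{JW,WJ,CWEB}.

For the scalar Gaussian channel with a binary state and fixed blocklength, Joudeh and Willems \cite{JW} showed that the two quantities can be maximized simultaneously. Results of this kind are commonly proved with a coding theorem that controls the statistics of every codeword. Examples are constant-composition coding \cite{WJ,SL} and Feinstein's lemma with a constraint set \cite{YLJC}.

Papoutsidakis and Alexandropoulos \cite{PA} posed the Gaussian problem for Variable-Length Feedback (VLF) codes \cite{PPV11}, whose codewords are infinite. Their two theorems give achievable pairs based on Gaussian mixture inputs and on signed $\chi$ inputs. The rates come from channel coding with these inputs, using successive cancellation for the mixture. The exponents come from integrals against a noncentral $\chi^2$ density, which involves a Bessel function, and against a central one. The resulting curves are interpreted as a trade-off caused by variable-length coding.

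This paper proves both theorems without analyzing either input ensemble. The detector is affected only by the total energy it has seen, and one symbol suffices to bring that energy up to the budget. With a constant stopping time, which the definition in \cite{PA} allows, this makes a whole rectangle of pairs achievable (Proposition~\ref{prop:rect}). Each theorem then takes two inequalities. In particular, the trade-off does not hold for the region defined in \cite{PA}. Adaptive stopping does not restore it when the stopping time is decided by the decoder and concentrates around its mean (Proposition~\ref{prop:adapt}).

The extra symbol is Shannon's device for passing between maximal-power and equal-power codes \cite{Sh59}; see also \cite[Lemma~39]{PPV10}. The corner of the rectangle is the fixed-length point of \cite{JW}, and we claim no novelty for it. Our contribution is the reduction of the theorems of \cite{PA} to this corner, with a direct proof of every step. The only coding theorem we import is the textbook one for the Gaussian channel, which does not involve sensing.

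\textit{Notation:} We write $\log$ for the base-$2$ logarithm, $\ln$ for the natural one, $h(\cdot)$ for differential entropy, and $I(\cdot\,;\cdot)$ for mutual information. The variable $G$ is standard normal, with density $\phi$ and tail function $\Q$. The energy of $x^n=(x_1,\dots,x_n)$ is $\|x^n\|^2$.

\section{System Model and Objective}
\label{sec:model}
We use the model of \cite{PA}. The decoder and the detector receive, respectively,
\begin{align}
\tilde Y_i=X_i+\tilde Z_i,\qquad Y_i=SX_i+Z_i,
\end{align}
where $\tilde Z_i\sim\mathcal N(0,\tilde\sigma^2)$ and $Z_i\sim\mathcal N(0,\sigma^2)$. The state $S\in\{0,1\}$ is constant in time and takes each value with positive probability. The message $W$ is uniform on $\{1,\dots,M\}$. The state, the message, and all noise samples are independent.

An $(\ell,M)$ VLF code assigns an infinite codeword to each message and has a stopping time $\tau$ with $\mathbb E[\tau]=\ell$. The decoder estimates $W$ from $\tilde Y^\tau$, with error probability $\omega_\ell$. The detector estimates $S$ from $(W,Y^\tau)$, with error probability $\epsilon_\ell$. For a given $P>0$, each codeword must satisfy
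\begin{align}
\lim_{m\to\infty}\frac1m\|x^m\|^2\le P. \label{eq:power}
\end{align}
Put $\SNR_1=P/\tilde\sigma^2$ and $\SNR_2=P/\sigma^2$.

\begin{definition}[\cite{PA}]
\label{def}
A pair $(R,E)$ is achievable if there is a sequence of $(\ell,M)$ VLF codes with $\ell\to\infty$ such that
\begin{align}
\omega_\ell\to0,\qquad \frac1\ell\log M\to R,\qquad \frac1\ell\log\frac1{\epsilon_\ell}\to E.
\end{align}
\end{definition}

Constraint \eqref{eq:power} alone does not restrict any finite prefix, so a code could formally use arbitrary power until it stops. We do not take advantage of this. The codes in Proposition~\ref{prop:rect} and Theorems~\ref{thm:mix} and~\ref{thm:chi} also satisfy
\begin{align}
\|x^m\|^2\le mP\quad\text{for every } m\ge\tau. \label{eq:strong}
\end{align}

The best rate and the best exponent obtained in \cite{PA}, at two different corner points, are
\begin{align}
R_c=\frac12\log(1+\SNR_1),\qquad E_s=\frac{\SNR_2}{8}\log e.
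\end{align}
We use two textbook facts.

\begin{fact}[{Gaussian coding theorem \cite[Thm.~9.1.1]{CT}}]
\label{fact:code}
For each $R\in[0,R_c]$, there are length-$n$ block codes for the decoder's channel with $M_n\to\infty$ messages, $\frac1n\log M_n\to R$, codeword energies at most $nP$, and average error probability tending to zero.
\end{fact}

The endpoints $R=0$ and $R=R_c$ follow from the usual statement by letting the rate vary slowly with $n$.

\begin{fact}[{Maximum entropy \cite[Sec.~9.1]{CT}}]
\label{fact:ent}
If $N\sim\mathcal N(0,v)$ is independent of $V$ and $\mathbb E[V^2]\le sv$, then
\[
0\le I(V;V+N)=h(V+N)-h(N)\le\tfrac12\log(1+s).
\]
\end{fact}

\section{Probability of Detection Error}
The following matched-filter formula is classical and is also derived in \cite[Sec.~III]{PA}.

\begin{lemma}
\label{lem:det}
If $x^n\neq0$ is sent, the maximum-likelihood detector errs with probability $\Q(\|x^n\|/(2\sigma))$ under either state. Moreover, for every $\rho>0$,
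\begin{align}
\lim_{n\to\infty}-\frac1n\log\Q\!\left(\frac{\sqrt{n\rho}}{2\sigma}\right)=\frac{\rho}{8\sigma^2}\log e. \label{eq:qexp}
\end{align}
\end{lemma}

\begin{proof}
The detector chooses the nearer of $0$ and $x^n$. It errs when the noise component toward the other point, which is $\mathcal N(0,\sigma^2)$, exceeds $\|x^n\|/2$. The limit follows from $\phi(t+1)\le\Q(t)\le e^{-t^2/2}$ for $t\ge0$.
\end{proof}

This detector minimizes the sum of the two conditional error probabilities. The best detector for an unequal prior therefore has an error probability between $2\min_j\Pr[S=j]$ times the stated value and the value itself. All our exponents are thus the same for both detectors.

\section{The Rate-Exponent Region}

\subsection{One Corner Point}

\begin{proposition}
\label{prop:rect}
Every pair $(R,E)$ with $0\le R\le R_c$ and $0<E\le E_s$ is achievable by deterministic codes that have a constant stopping time and satisfy \eqref{eq:power} and \eqref{eq:strong}.
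\end{proposition}

\begin{proof}
Take the code of length $n-1$ from Fact~\ref{fact:code}, with $M$ messages. Extend each codeword $u$ to
\begin{align}
x=\Big(u,\ \sqrt{nP-\|u\|^2},\ \sqrt P,\ \sqrt P,\ \dots\Big), \label{eq:pad}
\end{align}
so that $\|x^m\|^2=mP$ for all $m\ge n$. Stop at $\tau=\ell=n$, and decode from the first $n-1$ outputs. The rate tends to $R$, and $\omega_n\to0$. By Lemma~\ref{lem:det}, $\epsilon_n=\Q(\sqrt{nP}/(2\sigma))$, which has exponent $E_s$.

To obtain a smaller exponent exactly, let $\beta=E/E_s$ and multiply $\lceil M/n\rceil$ of the codewords by $\sqrt\beta$, keeping the decoder. The power constraints still hold, and $\omega_n$ grows by at most $1/n+1/M\to0$. With $p_n=\Q(\sqrt{n\beta P}/(2\sigma))$, Lemma~\ref{lem:det} gives
\[
p_n/n\le\epsilon_n\le p_n .
\]
By \eqref{eq:qexp}, the exponent is $\beta E_s=E$.
\end{proof}

\subsection{The Gaussian Mixture Pairs}
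For $s\ge0$, define
\begin{align}
B(s)=1-\mathbb E\log\big(1+e^{-2s-2\sqrt s\,G}\big).
\end{align}
This is the mutual information of equiprobable inputs $\pm\sqrt s$ in standard normal noise. Indeed, the posterior probability of the transmitted sign is distributed as $(1+e^{-2s-2\sqrt s\,G})^{-1}$.

\begin{theorem}[{\cite[Thm.~1]{PA}}]
\label{thm:mix}
Let $a\ge0$ and $s=a\SNR_1/(1+a+\SNR_1)$. The following pair is achievable:
\begin{align*}
R^*&=\frac12\log\Big(1+\frac{\SNR_1}{1+a}\Big)+B(s),\\
E^*&=\frac12\log\Big(1+\frac{\SNR_2}{4+4a}\Big)+\frac{a\SNR_2\log e}{8+8a+2\SNR_2}.
\end{align*}
\end{theorem}

\begin{proof}
By Fact~\ref{fact:ent} and $\ln(1+x)\le x$, respectively,
\begin{align*}
0\le R^*&\le\frac12\log\Big[\Big(1+\frac{\SNR_1}{1+a}\Big)(1+s)\Big]=R_c,\\
0<E^*&\le\Big(\frac{\SNR_2}{8+8a}+\frac{a\SNR_2}{8+8a}\Big)\log e=E_s.
\end{align*}
Apply Proposition~\ref{prop:rect}.
\end{proof}

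\begin{remark}
The statement printed in \cite{PA} has $\sqrt t$ in place of $\sqrt s$, where $t=\SNR_1/(1+a+\SNR_1)$. The missing factor $a$ is a misprint, since the first expression in \cite[eq.~(21)]{PA} agrees with ours. For $\SNR_1=1$ and $a\to\infty$, the printed rate tends to $1-\log(1+e^{-2})>0.8$, while the capacity is $0.5$.\footnote{Under \eqref{eq:power} alone, even the misprinted pair is formally achievable. Its rate is at least $-\frac12\log(1-t)-\mathbb E\log\cosh(\sqrt t\,G)\ge0$, because $\ln\cosh u\le u^2/2$. One can therefore apply Proposition~\ref{prop:rect} with a large enough power and set all symbols after $\tau$ to zero.}
\end{remark}

\subsection{The Signed $\chi$ Pairs}
For real $k>0$, let $\mathcal J(k)$ be the distribution with density proportional to $|x|^{k-1}e^{-x^2/2}$. If $X\sim\mathcal J(k)$, then $X^2$ is $\chi^2$ with $k$ degrees of freedom, so $\mathbb E[X^2]=k$. The next result is \cite[Thm.~2]{PA} when $k$ is an integer. Non-integer $k$ was left there as future work.

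\begin{theorem}
\label{thm:chi}
Let $k>0$, and let $X\sim\mathcal J(k)$ and $\tilde Z\sim\mathcal N(0,k/\SNR_1)$ be independent. The following pair is achievable:
\begin{align*}
R^\dag&=h(X+\tilde Z)-\frac12\log\frac{2\pi ek}{\SNR_1},\\
E^\dag&=\frac k2\log\Big(1+\frac{\SNR_2}{4k}\Big).
\end{align*}
\end{theorem}

\begin{proof}
Since $R^\dag=h(X+\tilde Z)-h(\tilde Z)$, Fact~\ref{fact:ent} gives $0\le R^\dag\le R_c$. Also $0<E^\dag\le E_s$, by $\ln(1+x)\le x$. Apply Proposition~\ref{prop:rect}.
\end{proof}

This completes the proof of both theorems.

\subsection{Ensemble Averages and Adaptive Stopping}
We add two observations that are not needed above. The first explains the formulas for $E^*$ and $E^\dag$. In \cite{PA}, the detection error is averaged over $n$ independent symbols distributed as some $X$. With $\lambda=1/(8\sigma^2)$, this average is at most
\[
\mathbb E\big[e^{-\lambda\|X^n\|^2}\big]=\big(\mathbb E[e^{-\lambda X^2}]\big)^n .
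\]
Completing the square gives
\begin{align}
\mathbb E\big[e^{-\lambda(b+G)^2}\big]=(1+2\lambda)^{-1/2}e^{-\lambda b^2/(1+2\lambda)}. \label{eq:mgf}
\end{align}
For $X=G\pm\sqrt a$, we have $\lambda=\SNR_2/(8+8a)$, and \eqref{eq:mgf} with $b^2=a$ equals $2^{-E^*}$. For $X\sim\mathcal J(k)$ with integer $k$, the variable $X^2$ is distributed as a sum of $k$ independent copies of $G^2$, and $\lambda=\SNR_2/(8k)$. The $k$th power of \eqref{eq:mgf} with $b=0$ then equals $2^{-E^\dag}$. Since $E_s=\lambda\mathbb E[X^2]\log e$, the loss in \cite{PA} is the gap in Jensen's inequality for $\mathbb E[e^{-\lambda X^2}]$. It comes from low-energy words in the ensemble, which \eqref{eq:pad} removes.

The second observation is that the extra symbol also works when the decoder stops adaptively. Energy constraints at prescribed decoding times appear earlier in \cite{YKE}. The next statement concerns constraint \eqref{eq:power} and does not assert \eqref{eq:strong}.

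\begin{proposition}
\label{prop:adapt}
Consider a sequence of $(\ell,M)$ VLF codes with $\ell\to\infty$, whose stopping times are determined by the decoder's outputs and satisfy $\mathbb E|\tau-\ell|=o(\ell)$. There are VLF codes with the same $M$, the same decoding error probability, mean length $\ell+o(\ell)$, and detection error probability at most $2^{-\ell E_s}$.
\end{proposition}

\begin{proof}
Let $n=\lceil\ell\rceil$. Insert into each codeword, at position $n$, the symbol $\sqrt{\max\{nP-\|x^{n-1}\|^2,0\}}$. The limit in \eqref{eq:power} is unchanged. The decoder skips this position, makes its original decision, and stops at $\tau'=\max\{\tau+1,n\}$. Then $\ell\le\mathbb E[\tau']\le\ell+1+\mathbb E|\tau-\ell|$. The first $n$ symbols are always sent and have energy at least $nP$. By Lemma~\ref{lem:det}, detection from these symbols fails with probability at most $e^{-nP/(8\sigma^2)}\le2^{-\ell E_s}$.
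\end{proof}

The concentration hypothesis holds, for example, for any incremental-redundancy scheme whose first decoding attempt is at a fixed time $\ell-o(\ell)$.

\section{Numerical Results}
Table~\ref{tab} compares two exponents achievable at rate $R_c$, for the SNR values used in \cite{PA}. The first is $E_c=\frac12\log(1+\SNR_2/4)$, which Theorems~\ref{thm:mix} and~\ref{thm:chi} give at $a=0$ and $k=1$. The second is $E_s$, from Proposition~\ref{prop:rect}. The first grows logarithmically with $\SNR_2$ and the second linearly.

\begin{table}[h]
\centering
\caption{Achievable exponents at rate $R_c$, in bits per channel use.}
\label{tab}
\begin{tabular}{c|cccc}
$\SNR_1=\SNR_2$ & 10 dB & 15 dB & 20 dB & 25 dB\\ \hline
$R_c$ & 1.73 & 2.51 & 3.33 & 4.15\\
$E_c$ & 0.90 & 1.58 & 2.35 & 3.16\\
$E_s$ & 1.80 & 5.70 & 18.03 & 57.03
\end{tabular}
\end{table}

\section{Conclusion and Future Work}
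Both families of pairs in \cite{PA} lie in one rectangle, and that rectangle is achieved by adding a symbol to an ordinary Gaussian code. All our results are achievability statements, and we prove no converse. The extra symbol can have a large amplitude, which the model permits. A peak constraint would require a different argument, as would a stopping rule driven by the detector's observations.

\begin{thebibliography}{13}

\bibitem{KCK}
M.~Kobayashi, G.~Caire, and G.~Kramer, ``Joint state sensing and communication: Optimal tradeoff for a memoryless case,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~111--115.

\bibitem{AKWC}
M.~Ahmadipour, M.~Kobayashi, M.~Wigger, and G.~Caire, ``An information-theoretic approach to joint sensing and communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~2, pp.~1124--1146, 2024.

\bibitem{JW}
H.~Joudeh and F.~M.~J. Willems, ``Joint communication and binary state detection,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~3, no.~1, pp.~113--124, 2022.

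\bibitem{WJ}
H.~Wu and H.~Joudeh, ``Joint communication and channel discrimination,'' arXiv:2208.07450, 2022.

\bibitem{CWEB}
M.-C. Chang, S.-Y. Wang, T.~Erdo\u{g}an, and M.~R. Bloch, ``Rate and detection-error exponent tradeoff for joint communication and sensing of fixed channel states,'' arXiv:2210.07963, 2022.

\bibitem{SL}
D.~Seo and S.~H. Lim, ``Integrated communication and binary state detection under unequal error constraints,'' arXiv:2501.18911, 2025.

\bibitem{YLJC}
G.~Y{\i}lmaz, F.~Lampel, H.~Joudeh, and G.~Caire, ``Joint communication and parameter estimation in MIMO channels,'' arXiv:2509.26365, 2025.

\bibitem{PA}
I.~Papoutsidakis and G.~C. Alexandropoulos, ``On the rate-exponent region of integrated sensing and communications with variable-length coding,'' arXiv:2501.14452, 2025.

\bibitem{PPV11}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Feedback in the non-asymptotic regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, pp.~4903--4925, 2011.

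\bibitem{Sh59}
C.~E. Shannon, ``Probability of error for optimal codes in a Gaussian channel,'' \emph{Bell Syst. Tech. J.}, vol.~38, no.~3, pp.~611--656, 1959.

\bibitem{PPV10}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{YKE}
R.~C. Yavas, V.~Kostina, and M.~Effros, ``Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels,'' arXiv:2103.09373, 2021.

\end{thebibliography}

\end{document}
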